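# How Much Auxiliary Tasks on Conditionally Independent Views Assist a Main Task: The Minimax Learning Curve up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert annotations are often available for training a classifier but not for running it, and different annotations concern different sets of features. We ask how much such annotations are worth. Each of $m$ views determines a binary concept from a VC class, and the views and the annotation depend on one another only through these concepts. The joint law of concepts and annotation is arbitrary. First, we define *stable error profiles* by a system of entropy inequalities. Then, we give an exhaustive joint learner that reaches a stable profile, and we show that every stable profile is unbeatable for some classes of the same dimensions. This determines the minimax risk, in the worst case over classes, up to a fourth power of a logarithm in the sample size and an additive term that does not involve the VC dimensions. The result requires each dimension to exceed both $m$, times a logarithmic factor squared, and the description length of the annotation model. Finally, we compute the value of annotations for symmetric voting rules and for tasks related only through their label noise.

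## 1 Introduction

A nonoperational feature is one that an expert supplies during training and that is missing at deployment (Caruana, 1997). In skin cancer screening, a dermatologist may record an irregular network or a blue-whitish veil along with the diagnosis. One of these concepts is read from texture and the other from color, so the auxiliary tasks have different input spaces.

Situ, Yuan, and Zouridakis (2011) proposed to learn such heterogeneous tasks together with the main task. In their experiments the annotations helped when the tasks were trained jointly, and did not help when they were trained separately and then combined. Their risk bound, an empirical margin error plus $O(1/\sqrt n)$, has no matching lower bound and explains neither observation. It leaves open how many examples the annotations save, and which tasks must be learned together to obtain the saving.

The difficulty is circular. An annotation may be informative about one concept only after others have been learned, and those may in turn depend on the first. Some concepts may be too complex to learn at all.

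We resolve this by describing the states at which learning can stop. Suppose that each concept is currently predicted with certain error rates. For every set of tasks, compare the information that $n$ examples carry about its remaining errors with its total VC dimension. Call the error rates *stable* if the information never exceeds the dimension. For conditionally independent views and sufficiently large dimensions, we show that the worst stable state gives the minimax risk.

The contributions of this paper are:

- (a) a joint learning model that needs no knowledge of the input distributions or of which tasks are useful (section 2.3);
- (b) upper and lower bounds for every annotation law, whose sample sizes differ by a factor only polylogarithmic in the numbers of examples and tasks (section 3);
- (c) the value of annotations for symmetric voting rules (section 4.1);
- (d) fast rates from an auxiliary task whose classifier is unrelated to the main one (section 4.2).

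The results concern sample size. The learner is not computationally efficient.

## 2 The Proposed Learning Model

### 2.1 Symbols and Notations

Table 1 collects the main symbols. Logarithms are natural, $H$ is entropy, and $H_b$ is the binary entropy function. The letter $C$ denotes absolute constants that may change from line to line. We assume the usual measurability conditions on VC classes.

Table 1: Symbols and Notations

| Symbols | Meanings |
|---|---|
| $x^l$ | View $l$ of an instance $x$, $1\le l\le m$ |
| $\mathcal F_l,\ d_l$ | Class of binary functions on view $l$, and an integer bound on its VC dimension |
| $U_l=f_l(x^l)$ | Concept $l$, with $f_l\in\mathcal F_l$ unknown |
| $Y$ | Everything recorded by the expert, with values in a finite set $\mathcal Y$ |
| $P$ | Joint law of $U=(U_1,\dots,U_m)$ and $Y$ |
| $U_T,\ d(T)$ | $(U_l)_{l\in T}$ and $\sum_{l\in T}d_l$, for $T\subseteq[m]$ |

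### 2.2 Problem Statement and Task Relatedness

The learner receives $N$ i.i.d. pairs $(x,Y)$. On a test instance it sees only $x$. It chooses an action $z$ from a finite set and suffers a loss $\ell(z,U,Y)\in[0,1]$. The usual case is the zero-one loss on a main label contained in $Y$. We make one structural assumption.

**(A)** Given $U$, the variables $x^1,\dots,x^m,Y$ are independent, and the law of $x^l$ depends only on $U_l$.

This holds when the views are independent and $Y$ is a randomized function of $U$. It also holds in co-training with conditionally independent views (Blum and Mitchell, 1998), where all concepts are equal. The law $P$ is arbitrary, so concepts may be correlated and annotations may be noisy, aggregated, or missing. No relation between the functions $f_l$ is assumed.

An *error profile* is a tuple $\mathbf K=(K_1,\dots,K_m)$ of binary channels, that is, $2\times2$ stochastic matrices. It defines $V=(V_1,\dots,V_m)$ by passing each $U_l$ independently through $K_l$. By (A), classifiers $g=(g_l)$ on the separate views define a profile with $V_l=g_l(x^l)$. We measure task relatedness by the *gain*

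$$\Gamma_{\mathbf K}(T)=\sum_{l\in T}H(U_l\mid V_l)-H(U_T\mid V,Y).\tag{1}$$

For independent concepts it equals $I(U_T;Y\mid V)$. We write $\Gamma_g$ for the gain of the profile of $g$. A profile is **$n$-stable** if

$$n\,\Gamma_{\mathbf K}(T)\le d(T)\qquad\text{for all }T\subseteq[m].\tag{2}$$

Finally, define

$$\mathcal R(\mathbf K)=\min_\phi \mathbb E\,\ell(\phi(V),U,Y),\qquad \mathcal R^*(n)=\max\{\mathcal R(\mathbf K):\mathbf K\text{ is }n\text{-stable}\}.$$

The maximum is over $2m$ real numbers. It depends only on $n$, $P$, the loss, and the $d_l$.

### 2.3 Mathematical Programming

Fix $\delta\in(0,1/10]$, and put

$$\tau=\lceil Nm/\delta\rceil^{-5},\qquad L=\log(1/\tau),\qquad R=\lceil\log_2(2Nm)\rceil\le L.$$

The learner knows a finite family $\mathcal W$ of laws that contains some $P_0\ge(1-\tau)P$. If $P$ is known, then $|\mathcal W|=1$. If nothing is known, rounding probabilities gives $\log|\mathcal W|\le C2^m|\mathcal Y|(L+m+\log|\mathcal Y|)$. Put

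$$D_0=mL+\log|\mathcal W|.$$

A *grid channel* has entries that are positive multiples of $\tau$. Let $\mathcal Q$ consist of the laws of $(V,Y)$ obtained from a member of $\mathcal W$ and $m$ grid channels. Then $\log|\mathcal Q|\le2D_0$.

Assume $N\ge R+2$, and split the data into batches $0,\dots,R+1$ of size $b=\lfloor N/(R+2)\rfloor\ge N/(4L)$. Let $\mathcal G_l\subseteq\mathcal F_l$ contain one function for each labeling of batch 0 by $\mathcal F_l$. On a given batch, the score of $g$ is

$$\mathrm{Sc}(g)=\max_{Q\in\mathcal Q}\sum_{i=1}^b\log Q\big(g(x_i),Y_i\big)+b\sum_{l=1}^m\widehat H(g_l),$$

where $\widehat H(g_l)$ is the empirical entropy of the values $g_l(x_i^l)$.

Start from constant classifiers $g$. In round $t=1,\dots,R$, use batch $t$ to solve

$$\textbf{P1}\qquad\max_{T,\,g'}\ \mathrm{Sc}(g')-\lambda_t\,d(T)\qquad\textbf{s.t.}\quad g'_l\in\mathcal G_l\ (l\in T),\quad g'_l=g_l\ (l\notin T),$$

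and replace $g$ by the maximizer. Here $\lambda_t=(133t-3)a$ and $a=C_1L^2$, for a large absolute constant $C_1$. Each round thus chooses a set of tasks and relearns them jointly, at a price proportional to their dimension.

Call the result $\hat g$. If the loss depends only on $(z,Y)$, take a Bayes rule for each $Q\in\mathcal Q$. Let $\hat\phi$ be the one for which $\hat\phi\circ\hat g$ has the least loss on the last batch.

## 3 Formal Analysis

**Theorem 1.** *Let $n=N/(CL^4)$, for a suitable absolute constant $C$.*

*(i) Suppose that (A) holds and $d_l\ge D_0$ for all $l$. With probability at least $1-\delta$, the profile of $\hat g$ is $n$-stable. Hence, for every loss, the best rule based on $\hat g(x)$ has risk at most $\mathcal R^*(n)$.*

*(ii) Suppose also that the loss depends only on $(z,Y)$. With probability at least $1-\delta$, the risk of $\hat\phi\circ\hat g$ is at most*

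$$\mathcal R^*(n)+C\sqrt{v\,\mathcal R^*(n)}+Cv,\qquad v=D_0L/N.$$

*(iii) Let $P$ and the loss be arbitrary, and let $d_l\ge1000\,mL^2$ for all $l$. There are classes of VC dimensions at most $d_l$, and finitely many distributions satisfying (A) with law $P$, such that every learner given $N$ examples has expected risk at least*

$$\mathcal R^*(4N)-\delta$$

*on one of them. This holds even if the learner knows $P$ and the distribution of each view.*

The proof is in the appendix. The same function $\mathcal R^*$ appears in both directions, and $v$ does not involve the dimensions. The bounds therefore remain informative when some auxiliary tasks, or all tasks together, have dimension far above $N$.

The upper bound has two obstacles. The first is that pairwise testing with a union bound loses a factor of $m$. Suppose that the expert reveals all concepts with a small probability $p$ and nothing otherwise. Two hypotheses then have Chernoff exponent at most about $p$, so the union bound asks for $md/p$ examples, although about $d/p$ suffice. We instead condition on the concepts and annotations. Lemma 2, together with superadditivity of the gain, bounds the conditional exponent with no loss in $m$.

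The second obstacle is that overfitting a complex task can hide the errors of a simple one. The increasing prices $\lambda_t$ make this effect shrink geometrically over the rounds.

For the lower bound we hide each concept among many equally plausible features. Condition (2) makes the resulting sample almost indistinguishable from one in which no feature is special.

## 4 Applications

### 4.1 Main Tasks That Vote on Concepts

Let the concepts be independent and uniform, with $d_l=d$. Let the main label be $\sigma(U)$ for a balanced Boolean function $\sigma$, with zero-one loss. Let $e_\sigma(\epsilon)$ be the Bayes error in predicting $\sigma(U)$ after each bit is flipped with probability $\min\{\epsilon,1/2\}$. We take $H_b^{-1}$ with values in $[0,1/2]$, equal to $1/2$ above $\log2$.

**Corollary 1.** *(a) With all concepts annotated, $Y=U$,*

$$e_\sigma\big(H_b^{-1}(d/n)\big)\le\mathcal R^*(n)\le e_\sigma(2d/n).$$

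*(b) With the main label only, $Y=\sigma(U)$, and $\sigma$ invariant under a transitive group of permutations,*

$$H_b^{-1}(md/n)\le\mathcal R^*(n)\le md/n.$$

Without annotations, all such rules are equally hard. With annotations, the noise sensitivity of the rule decides. For majority, $e_\sigma(\epsilon)\asymp\min\{\sqrt\epsilon,\sqrt m\,\epsilon\}$, and for parity, $e_\sigma(\epsilon)\asymp\min\{1,m\epsilon\}$ (see O'Donnell, 2014).

Table 2: Examples needed for a small error $\alpha$, up to logarithmic factors, under the conditions of Theorem 1

| Rule | Main label only | With annotations | Saving |
|---|---|---|---|
| Majority | $md/\alpha$ | $d\min\{\alpha^{-2},\sqrt m/\alpha\}$ | $\max\{m\alpha,\sqrt m\}$ |
| Parity | $md/\alpha$ | $md/\alpha$ | none |

### 4.2 Tasks Related Only Through Their Noise

Let $U_1,U_2\in\{\pm1\}$ be independent and uniform. The labels are $Y_l=U_l\xi_l$, where the signs $(\xi_1,\xi_2)$ are independent of $U$. Put $\gamma=\mathbb E\xi_2\in[0,1/2]$ and $\rho=\mathbb E\xi_1\xi_2$. The loss is the error in predicting the main concept $U_2$.

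**Corollary 2.** *With $Y_2$ alone, $\mathcal R^*(n)\ge\min\{1/2,\ d_2/(6n\gamma^2)\}$. With both labels, $\mathcal R^*(n)\le2d_2/(n\rho^2)$ whenever $n\rho^2\ge4(d_1+d_2)$.*

For constant $\rho$, Theorem 1(i) therefore recovers the main classifier up to a global sign at the noiseless rate, apart from logarithms. This holds however noisy each label is. The auxiliary dimension $d_1$ affects only the sample size at which this rate begins.

### 4.3 Results and Discussions

(a) Joint learning can be essential. When $\gamma=0$ and $\rho=1$ in section 4.2, each label is independent of its own view. A separately trained classifier then learns nothing.

(b) Condition (2) must range over all subsets. For parity without annotations, constant classifiers have zero gain on every proper subset, and gain $\log2$ on $[m]$.

(c) Unlabeled data are covered by letting $Y$ be blank with some probability. The gain (1) counts dependence among the concepts, so co-training and annotations enter one formula. Situ et al. (2011) named this combination as future work.

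(d) Assumption (A) cannot simply be dropped. Let both views be the same uniform sign vector $x$, with $U_1=x_j$, $U_2=x_jx_0$, and $Y=U_1U_2$, for an unknown $j\ne0$. The law $P$ is the same as for independent views, yet the data say nothing about $j$.

## 5 Related Work

Training-only information is studied under the name of privileged information (Vapnik and Vashist, 2009). Sharoni and Sabato (2023) give limits for privileged empirical risk minimization, and Bokov et al. (2026) take a PAC-Bayesian approach. Robinson et al. (2020) and Xia and Wainwright (2024) give sufficient conditions for weak or surrogate labels to help. Altabaa et al. (2025) measure intermediate supervision by its power to separate pairs of hypotheses. Koh et al. (2020) and Milanesio et al. (2026) compute the benefit in specific parametric models. To our knowledge, no earlier result matches upper and lower bounds for every annotation law with only polylogarithmic dependence on the number of tasks.

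Section 4.2 is a classification counterpart of seemingly unrelated regressions (Zellner, 1962; Jain and Tewari, 2015).

Several ingredients come from information theory. Conditions on all subsets describe multiple-access channels, interference networks with random codes (Bandemer et al., 2015), and support recovery (Scarlett and Cevher, 2017). These are the closest results in form. They concern exact decoding for random codebooks or designs. Our upper bound covers every VC class, whose members may be arbitrarily correlated, and tracks concepts that are only partly learned. Our lower bound applies the resolvability argument for multiple-access channels (Steinberg, 1998; Yassaee and Aref, 2010).

The score in **P1** descends from maximum mutual information decoding (Csiszár and Körner, 1981). McAllester (2018) and Sun et al. (2020) proposed related objectives for multi-view learning. Lemma 2 is a variant of reverse hypercontractivity and uses its standard tensorization (Mossel et al., 2013). Lemma 3 is a standard type of bound for truncated log-likelihood ratios (Wong and Shen, 1995).

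## 6 Conclusions and Future Work

Under (A), and for sufficiently large dimensions, the inequalities (2) determine up to logarithmic factors what heterogeneous auxiliary tasks are worth. The lower bound is a worst case over classes, so a particular class may be easier. It remains open to reduce the factor $L^4$, to treat dimensions smaller than the number of tasks, and to allow weak dependence among the views beyond (A). Identifying classes for which **P1** has an efficient substitute is another open problem.

## APPENDIX–SUPPLEMENTARY MATERIAL

### A.1 Properties of the Gain

Let $\mathcal C(\mathbf K)=\sum_lH(V_l)-H(V\mid Y)$. This is the Kullback–Leibler divergence of the law of $(V_1,\dots,V_m,Y)$ from the product of its marginals. Let $\mathbf K^T$ be $\mathbf K$ with the channels in $T$ replaced by the identity.

**Lemma 1.** *We have $\Gamma_{\mathbf K}(T)=\mathcal C(\mathbf K^T)-\mathcal C(\mathbf K)\in[0,m]$. The gain is increasing in $T$, and $\Gamma_{\mathbf K}(J)+\Gamma_{\mathbf K}(T\setminus J)\le\Gamma_{\mathbf K}(T)$ for $J\subseteq T$.*

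*Proof.* Expanding $H(U_T,V\mid Y)$ in two ways gives

$$H(V\mid Y)+H(U_T\mid V,Y)=H(U_T,V_{T^c}\mid Y)+\sum_{l\in T}H(V_l\mid U_l).$$

The identity follows, since $H(U_l)-H(V_l)+H(V_l\mid U_l)=H(U_l\mid V_l)$. The range and the last inequality follow from (1) and subadditivity of conditional entropy. Finally, $\Gamma_{\mathbf K}(S\cup T)-\Gamma_{\mathbf K}(T)=\Gamma_{\mathbf K^T}(S)\ge0$. ∎

We also need the corresponding densities. Fix a profile. Let $\nu$ be the law under which the pairs $(U_l,V_l)$ and $Y$ are independent, each with its true marginal. The true law has density

$$w(u,y)=\frac{P(u,y)}{P_Y(y)\prod_l\pi_l(u_l)}$$

with respect to $\nu$, where $\pi_l$ is the law of $U_l$. Put

$$w_T=\mathbb E_\nu[w\mid U_T,V,Y],\qquad \iota_T=\log(w_T/w_\emptyset).$$

The function $w_T$ depends only on $(U_T,V_{T^c},Y)$. It is the density of these variables with respect to the product of their marginals, so $\mathbb E\log w_T=\mathcal C(\mathbf K^T)$.

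Let $q_l(\cdot\mid V_l)$ be the conditional law of $U_l$ given $V_l$, and let $Z_l=-\log q_l(U_l\mid V_l)$. Since $w_\emptyset=\mathbb E_\nu[w_T\mid V,Y]\ge w_T\prod_{l\in T}q_l(U_l\mid V_l)$, we have

$$\mathbb E\iota_T=\Gamma_{\mathbf K}(T),\qquad\mathbb Ee^{-\iota_T}\le1,\qquad\iota_T\le\sum_{l\in T}Z_l,\qquad\Pr(Z_l>z)\le2e^{-z}.\tag{3}$$

### A.2 Two Inequalities

**Lemma 2.** *Let $h>0$ be a function of independent variables $(X_l)_{l\in T}$. Suppose that changing one variable changes $\log h$ by at most $\Delta$, where $\Delta\ge1$. Let $s=1/(8\Delta)$, and let $J$ be a uniformly random subset of $T$. Then*

$$\frac1s\log\mathbb Eh^s\le\mathbb E_J\,\mathbb E\log\mathbb E[h\mid X_J].$$

*Proof.* For $r>0$, write $M_rF=r^{-1}\log\mathbb Ee^{rF}$, and put $M_0F=\mathbb EF$.

First let $F$ be centered, with $|F|\le\Delta$ and variance $\omega$. On $[-1,1]$ we have $1+x+x^2/3\le e^x\le1+x+x^2$. Hence $M_sF\le s\omega$, and

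$$M_1F\ge M_{1/\Delta}F\ge\Delta\log\Big(1+\frac{\omega}{3\Delta^2}\Big)\ge\frac\omega{4\Delta}=2s\omega.$$

Thus $M_s\le\frac12M_0+\frac12M_1$ on functions of one variable with oscillation at most $\Delta$.

Now let $F=\log h$, and let superscripts name the variables being averaged. These operators preserve the oscillation bound in the other variables. Therefore

$$M_s^{1}M_s^{\rm rest}F\le\tfrac12M_0^1M_s^{\rm rest}F+\tfrac12M_1^1M_s^{\rm rest}F\le\tfrac12M_0^1M_s^{\rm rest}F+\tfrac12M_s^{\rm rest}M_1^1F.$$

The last step is the reverse Minkowski inequality for $s\le1$. Induction on $|T|$, applied to $F$ with its first variable fixed and to $M_1^1F$, completes the proof. ∎

**Lemma 3.** *Suppose that $\mathbb Ee^{-A}\le1+\tau$ and $A\le L+\sum_{l\in T}Z'_l$, where $\Pr(Z'_l>z)\le2e^{-z}$. Put $B=(|T|+1)L$ and $A'=\min\{A,B\}$. Take $k\le N$ independent copies, $\eta\in(0,1]$, and $t>0$. Each of the following holds with probability at least $1-e^{-t}$:*

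$$\sum_iA_i\ge(1-\eta)k\,\mathbb EA-\frac{3Bt}\eta-1,\qquad\sum_iA_i'\le(1+\eta)k\,\mathbb EA+\frac{3Bt}\eta+1.$$

*Proof.* We have $0\le\mathbb E(A-A')\le\sum_l\mathbb E(Z'_l-L)_+\le2m\tau$. For $\psi(x)=e^{-x}-1+x$, we also have $\mathbb E\psi(A')\le\mathbb EA'+2\tau$.

If $x\le B$ and $|\theta|\le1/B$, then

$$e^{\theta x}-1-\theta x\le3B\theta^2\psi(x).$$

For $x\ge0$ this follows from $\psi(x)\ge x^2/(2+x)$. For $x<0$ it follows by comparing power series. With $\theta=\pm\eta/(3B)$ we obtain

$$\log\mathbb Ee^{\theta A'}\le\theta\,\mathbb EA'+|\theta|\eta(\mathbb EA'+2\tau).$$

Apply Chernoff's bound, and use $A\ge A'$ and $N(2m+2)\tau\le1$. ∎

### A.3 One Round of P1

Sauer's lemma gives $\log|\mathcal G_l|\le d_lL$. Let $\tilde f_l\in\mathcal G_l$ agree with $f_l$ on batch 0. With probability at least $1-\tau$, every member of $\mathcal F_l$ consistent with $f_l$ on $b$ examples has error at most $C(d_l\log(2b)+\log(1/\tau))/b$ (Blumer et al., 1989). So, with probability at least $1-m\tau$,

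$$\Pr\big(\tilde f_l(x^l)\ne U_l\big)\le Cd_lL/b\qquad\text{for all }l.\tag{4}$$

Put $\eta=1/(133R)$, $d_{\min}=\min_ld_l$, and $a_0=ad_{\min}$.

**Lemma 4.** *Assume (A), (4), and $d_{\min}\ge D_0$. Condition on the earlier batches. Let $g$ be the current classifiers, and put $G(T)=b\,\Gamma_g(T)$. There is a random number $\mathrm{Sc}_0$ such that the following hold with probability at least $1-11Nm\tau$. For every $T$, some feasible $(T,g')$ satisfies*

$$\mathrm{Sc}(g')-\mathrm{Sc}_0\ge(1-\eta)G(T)-a\,d(T)-a_0,\tag{5}$$

*and every feasible $(T,g')$ satisfies*

$$\mathrm{Sc}(g')-\mathrm{Sc}_0\le(1+\eta)G(T)-\tfrac14b\,\Gamma_{g'}(T)+a\,d(T)+a_0.\tag{6}$$

*Proof.* Use the notation of section A.1 for the profile $\mathbf K$ of $g$, with $V=g(x)$. A subscript $i$ denotes evaluation at example $i$. Put

$$\mathrm{Sc}_0=\sum_i\log\big(w_{\emptyset,i}P_Y(Y_i)\big).$$

Call a term *small* if it is at most $CL^2(d(T)+d_{\min})$. In Lemma 3, the term $3Bt/\eta+1$ is small whenever $t\le Cd_{\min}$. We choose $C_1$ large enough to absorb all the small terms below.

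Every channel $K$ has a grid channel $K^\circ$ with $K^\circ\ge(1-2\tau)K$ and $|K^\circ-K|\le\tau$ entrywise. To obtain it, round the smaller entry of each row up to a positive multiple of $\tau$. Note also that changing one concept coordinate changes any $Q\in\mathcal Q$ by a factor of at most $1/\tau$.

Apply Lemma 3 to every $\iota_T$, using (3) and $t=m+L$. All $Z_{l,i}$ are at most $L$ except with probability $2bm\tau$, and then no truncation occurs. So, except with probability $(2bm+2)\tau$,

$$\Big|\sum_i\iota_{T,i}-G(T)\Big|\le\eta G(T)+\text{small}\qquad\text{for all }T.\tag{7}$$

*Proof of (5).* Consider first the classifiers $(f_T,g_{T^c})$. Some $Q\in\mathcal Q$ is at least $(1-2\tau)^{m+1}$ times the true law of $(U_T,V_{T^c},Y)$.

For a binary variable with law $\pi$, the quantity $b\widehat H$ equals $\sum_i-\log\pi(\cdot_i)$ minus $b$ times the divergence of the empirical law from $\pi$. By Chernoff's bound, the subtracted term exceeds $L$ with probability at most $2\tau$. Apply this to the $2m$ variables $U_l,V_l$. Except with probability $4m\tau$, for every $T$, the score of $(f_T,g_{T^c})$ computed with this $Q$ is at least

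$$\mathrm{Sc}_0+\sum_i\iota_{T,i}-mL-1.$$

By (4) and Chernoff's bound, except with probability $m\tau$, each $\tilde f_l$ differs from $f_l$ on at most $Cd_lL$ examples of the batch. Each difference changes the score by at most $L+\log(eb)\le2L$. Replacing $f_T$ by $\tilde f_T$ therefore costs a small term, and (7) gives (5).

*Proof of (6).* Fix a feasible $(T,g')$ and $Q\in\mathcal Q$. For $l\in T$, round the channel of $g'_l$ to a grid channel $K_l^\circ$. Let $\mathbf K^\circ$ consist of these channels on $T$ and those of $\mathbf K$ elsewhere. Let $p_l$ be its output marginals, so that $p_l\ge\tau$ for $l\in T$. Define

$$h(v,y)=\frac{Q(v,y)}{P_Y(y)\prod_lp_l(v_l)}+\tau\,\bar w(v_{T^c},y),\qquad\bar w=\mathbb E_\nu[w\mid V_{T^c},Y].$$

The mean of $h$ under $\prod_lp_l\times P_Y$ is at most $1+\tau$. Changing one $v_l$ with $l\in T$ changes $\log h$ by at most $2L$. Empirical entropy is at most cross-entropy against any fixed law. Hence the score of $g'$ computed with $Q$ is at most

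$$\sum_i\log\big(h(g'(x_i),Y_i)\,P_Y(Y_i)\big).\tag{8}$$

Put $s=1/(16L)$ and

$$\bar h=\big(\mathbb E[h(V_T^\circ,V_{T^c},Y)^s\mid U_T,V_{T^c},Y]\big)^{1/s},$$

where the $V^\circ_l$ are drawn independently from $K_l^\circ(\cdot\mid U_l)$.

*Step 1: conditioning on concepts and annotations.* Condition on $(U_i,V_{T^c,i},Y_i)_{i\le b}$. By (A), the values $g'_l(x_i^l)$ for $l\in T$ are then independent outputs of the channels of $g'$. So the conditional mean of $\prod_ih(g'(x_i),Y_i)^s$ is at most

$$(1-2\tau)^{-bm}\prod_i\bar h_i^s\le e\prod_i\bar h_i^s.$$

Apply Markov's inequality with failure probability $\exp(-d(T)L-2D_0-m-L)$, and sum over $(T,g',Q)$. Except with probability $\tau$, all of them satisfy

$$\sum_i\log h(g'(x_i),Y_i)\le\sum_i\log\bar h_i+\text{small}.\tag{9}$$

*Step 2: the mean of the conditional exponent.* Put $A=\log(w_T/\bar h)$. For $J\subseteq T$, let $h_J$ be the average of $h$ over $V^\circ_{T\setminus J}$ given $U_{T\setminus J}$. Its arguments $(V^\circ_J,U_{T\setminus J},V_{T^c},Y)$ follow the profile $(\mathbf K^\circ)^{T\setminus J}$. Under the product of their marginals, $h_J$ has mean at most $1+\tau$. The Gibbs variational inequality gives

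$$\mathbb E\log h_J\le\mathcal C(\mathbf K^\circ)+\Gamma_{\mathbf K^\circ}(T\setminus J)+\tau.$$

Apply Lemma 2 conditionally on $(U_T,V_{T^c},Y)$, and pair each $J$ with its complement in Lemma 1. This yields

$$\mathbb E\log\bar h\le\mathbb E_J\mathbb E\log h_J\le\mathcal C(\mathbf K^\circ)+\tfrac12\Gamma_{\mathbf K^\circ}(T)+\tau.$$

Since $\mathbb E\log w_T=\mathcal C(\mathbf K^\circ)+\Gamma_{\mathbf K^\circ}(T)$, we get $\mathbb EA\ge\frac12\Gamma_{\mathbf K^\circ}(T)-\tau$.

The rounded and unrounded outputs can be coupled to differ with probability at most $\tau$ in each coordinate. By Fano's inequality, rounding changes $\mathcal C$ by at most $2mH_b(\tau)$. Consequently

$$b\,\mathbb EA\ge\tfrac12b\,\Gamma_{g'}(T)-1.$$

*Step 3: concentration.* Since $s\le1$, we have $\mathbb Ee^{-A}\le\mathbb E_\nu\bar h\le1+\tau$. Also $\bar h\ge\tau\bar w\ge\tau w_T\prod_{l\in T}\pi_l(U_l)$. So Lemma 3 applies with $Z'_l=-\log\pi_l(U_l)$.

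The variable $A$ depends on $g'$ only through the grid channels. There are therefore at most $2^m|\mathcal Q|\tau^{-2m}$ such variables. Take $t=6D_0\le6d_{\min}$. Except with probability $\tau$, all feasible $(T,g')$ and all $Q$ satisfy

$$\sum_iA_i\ge\tfrac14b\,\Gamma_{g'}(T)-\text{small}.\tag{10}$$

Finally, $\log\bar h=\log w_\emptyset+\iota_T-A$, so (7)–(10) give (6). The failure probabilities sum to at most $11Nm\tau$. ∎

### A.4 Proof of Theorem 1(i) and (ii)

Suppose that (4) holds and that (5) and (6) hold in every round. We maintain the invariant

$$G(S)\le\mu\,d(S)+\Phi\qquad\text{for all }S,\tag{11}$$

with $\mu=133a(t-1)$ before round $t$. Initially it holds with $\Phi=Nm$. In round $t$ the price is $\lambda=\mu+130a$, and $\eta\mu\le a$.

Let $(T,g')$ solve **P1**, and put $c=d(T)$ and $r=b\,\Gamma_{g'}(T)$. Optimality, (5), and (6) give, for every $S'$,

$$(1-\eta)G(S')-(\lambda+a)d(S')\le(1+\eta)G(T)-\frac r4-(\lambda-a)c+2a_0.\tag{12}$$

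Take $S'=\emptyset$ and use (11). This gives $(\lambda-a)c\le(\mu+a)c+2\Phi+2a_0$, that is,

$$64ac\le\Phi+a_0.$$

Next take $S'=S\cup T$. By monotonicity and (11),

$$\eta\big(G(S')+G(T)\big)\le2a\big(d(S)+c\big)+2\eta\Phi.$$

So (12) gives

$$G(S\cup T)-G(T)+\frac r4\le(\lambda+3a)d(S)+E,\qquad E=4ac+2a_0+2\eta\Phi.$$

The choice $S=\emptyset$ shows that $r\le4E$. Since $g'$ agrees with $g$ outside $T$, Lemma 1 gives

$$b\,\Gamma_{g'}(S)\le b\,\Gamma_{g'}(S\cup T)=G(S\cup T)-G(T)+r\le(\mu+133a)d(S)+4E.$$

Moreover, $4E\le\Phi/2+9a_0$. Thus (11) holds in the next round, with $\Phi$ replaced by $\Phi/2+9a_0$.

After $R$ rounds, $\Phi\le1+18a_0\le19a_0$. For nonempty $S$ we have $a_0\le a\,d(S)$, and hence

$$b\,\Gamma_{\hat g}(S)\le(133R+19)\,a\,d(S).$$

Since $b\ge N/(4L)$, $R\le L$, and $a=C_1L^2$, the profile of $\hat g$ is $N/(CL^4)$-stable.

For (ii), some $Q\in\mathcal Q$ is within total variation $2(m+1)\tau$ of the law of $(\hat g(x),Y)$. Its Bayes rule has risk at most $r_0=\mathcal R^*(n)+4(m+1)\tau$. The last batch is independent of $\hat g$, and a loss in $[0,1]$ has variance at most its mean. Bernstein's inequality and a union bound over $\mathcal Q$ show that, except with probability $2\tau$, the empirical minimizer has risk at most

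$$r_0+C\sqrt{r_0D_0/b}+CD_0/b.$$

This gives the stated bound. The total failure probability is at most $14LNm\tau\le\delta$. ∎

### A.5 Proof of Theorem 1(iii)

Let $\mathbf K$ be a $4N$-stable profile attaining $\mathcal R^*(4N)$. View $l$ consists of a bit $V_l$ and $2^{d_l}$ further bits. Let $\mathcal F_l$ be the projections onto these further bits. Its VC dimension is at most $d_l$.

For $j\in\prod_l[2^{d_l}]$, generate an example as follows. Draw $(U,Y)\sim P$, and draw $V$ through $\mathbf K$. In view $l$, set bit $j_l$ equal to $U_l$, and draw the other bits independently from $q_l(\cdot\mid V_l)$. Assumption (A) holds, and the distribution of each view does not depend on $j$.

Define a *null* example by drawing $(U,V,Y)$ in the same way, and then drawing all the further bits from $q_l(\cdot\mid V_l)$. The likelihood ratio of $(x,Y)$ under $j$ against the null is $w/w_\emptyset$, with $w$ evaluated at the bits selected by $j$. Averaging it under the null over the selected bits outside $T$ gives $w_T/w_\emptyset$.

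Let $\mathbb P_j$ and $\mathbb P_0$ be the laws of $N$ training examples together with one test example. For the test example we treat $(U,Y)$ as the annotation, so that the loss is a function of the recorded variables and the action. The formulas above, and the bound $\iota_T\le\sum_{l\in T}Z_l$, hold for this annotation too.

Put $\Lambda_j=d\mathbb P_j/d\mathbb P_0$ and $\Lambda_{j,T}=\exp\sum_{i\le N+1}\iota_{T,i}$, evaluated at the bits selected by $j$. Let $\mathcal E_j$ be the event that $\Lambda_{j,T}\le2^{d(T)/2}$ for all $T$.

Under $\mathbb P_j$, apply Lemma 3 to the training examples with $\eta=1/10$ and $t=|T|L$, for each nonempty $T$. Require also that all $Z_{l,i}\le L$. Except with probability

$$2(N+1)m\tau+(1+\tau)^m-1\le6Nm\tau,$$

stability gives, for every nonempty $T$,

$$\log\Lambda_{j,T}\le\frac{1.1}4d(T)+30(|T|+1)|T|L^2+1+|T|L\le0.337\,d(T)<\frac{\log2}2d(T).$$

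Here we used $d_l\ge1000mL^2$. Thus $\mathbb P_j(\mathcal E_j)\ge1-6Nm\tau$.

Let $X$ be the average of $\Lambda_j\mathbf 1_{\mathcal E_j}$ over $j$, so that $\mathbb E_0X\ge1-6Nm\tau$. Suppose that $j$ and $j'$ agree exactly on $T$. Averaging over the bits selected only by $j'$ gives

$$\mathbb E_0[\Lambda_j\mathbf 1_{\mathcal E_j}\Lambda_{j'}]=\mathbb E_0[\Lambda_j\mathbf 1_{\mathcal E_j}\Lambda_{j,T}]\le2^{d(T)/2}.$$

The fraction of such pairs is at most $2^{-d(T)}$. Hence

$$\mathbb E_0X^2\le\prod_l\big(1+2^{-d_l/2}\big)\le1+\tau.$$

The uniform mixture of the $\mathbb P_j$ has density at least $X$. Its total variation distance from $\mathbb P_0$ is therefore at most

$$\mathbb E_0(1-X)_+\le\sqrt{\mathbb E_0(1-X)^2}\le\sqrt{13Nm\tau}\le\delta.$$

Under $\mathbb P_0$, everything the learner sees is independent of the test pair $(U,Y)$ given the test vector $V$. Its expected loss is therefore at least $\mathcal R(\mathbf K)$. Under the mixture, and hence under some $\mathbb P_j$, it is at least $\mathcal R(\mathbf K)-\delta$. ∎

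### A.6 Proofs of the Corollaries

We use the fact that the Bayes error of a binary variable is at most its conditional entropy.

*Corollary 1(a).* When $Y=U$, stability says that $H(U_l\mid V_l)\le d/n$ for each $l$. Symmetric channels with flip rate $H_b^{-1}(d/n)$ satisfy this, which gives the lower bound.

Conversely, each channel of a stable profile has Bayes error at most $d/n$. After relabeling its output, both its flip rates are at most $2d/n$. If $2d/n\le1/2$, further randomization turns it into the symmetric channel with that rate, which gives the upper bound. Otherwise the bound is trivial.

*Corollary 1(b).* Here $\Gamma([m])=H(Y\mid V)$, so every stable profile has Bayes error at most $md/n$.

For the lower bound, use continuity to choose a common symmetric flip rate $\epsilon$ with $e_\sigma(\epsilon)=H_b^{-1}(md/n)$. Fano's inequality gives $\Gamma([m])\le md/n$. The images of $T$ under the group cover all coordinates equally often. Shearer's entropy inequality and symmetry therefore give

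$$H(U_T\mid V,Y)\ge\frac{|T|}mH(U\mid V,Y).$$

So $\Gamma(T)\le\frac{|T|}m\Gamma([m])\le d(T)/n$, and the profile is stable. ∎

*Corollary 2.* With $Y_2$ alone, let $K_1$ be the identity and let $K_2$ be symmetric with flip rate $\epsilon$. Then $\Gamma(\{1\})=0$. Bounding the divergence by the $\chi^2$ divergence gives

$$\Gamma(\{1,2\})=\Gamma(\{2\})\le\frac{4\gamma^2\epsilon}{1-\gamma^2}\le6\gamma^2\epsilon.$$

So $\epsilon=\min\{1/2,\ d_2/(6n\gamma^2)\}$ gives a stable profile.

With both labels, take any stable profile and put $\beta_l=\mathbb E\big[\mathbb E[U_l\mid V_l]^2\big]$. The product $Y_1Y_2$ has conditional mean $\rho U_1U_2$. Data processing and Pinsker's inequality give

$$\Gamma(\{1,2\})\ge\tfrac12\rho^2(1-\beta_1\beta_2),\qquad\Gamma(\{2\})\ge\tfrac12\rho^2\beta_1(1-\beta_2).$$

When $n\rho^2\ge4(d_1+d_2)$, the first inequality forces $\beta_1\ge1/2$. The second then gives $1-\beta_2\le4d_2/(n\rho^2)$. The Bayes error for $U_2$ is at most $(1-\beta_2)/2$. ∎
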